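# Convex Relaxation for Recovering Bias-Free Convex ReLU Networks from Log-Concave Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Regularized convex relaxations of neural network training are known to be exact near their initial point. We show that they can also find the network that generated the data, with no warm start, when the labels are imposed as hard constraints. The targets are bias-free, 1-Lipschitz, input-convex ReLU networks that depend on $k$ directions of $\mathbb R^d$. The training set must contain enough exactly labeled samples from an unknown isotropic log-concave distribution. It may also contain any number of adversarial examples whose labels are not below the truth. For one hidden layer with linearly independent neurons, we prove that with high probability, projecting a wide random initialization of large scale onto the relaxed constraints returns the true weights and sets every surplus neuron to zero. At any depth, one semidefinite program and $d^5(k/\varepsilon)^{O(k)}$ clean samples give a predictor with error $\varepsilon$. If the linear pieces of the target have gap $\gamma$, then $d^5(2k/\gamma)^{O(k)}$ clean samples and $(2/\gamma)^{O(k)}$ further linear programs recover the function exactly. Exponential dependence on $k$ is necessary in this data model.**

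## I. Introduction

Zohrizadeh et al. [1] proposed to train neural networks by convex relaxation. They treat activations as variables, relax the equations linking them into convex inequalities, and add a regularizer centered at an initial point. They show that the relaxation is lossless when the regularizer is heavy enough. They also argue that the ability to impose hard constraints is an advantage over gradient methods.

That guarantee is local, since a heavy regularizer keeps the solution close to the initial point. It leaves two questions open. Can such a relaxation reach the right network from an initial point that carries no information about it? And do hard constraints give guarantees that other training methods lack?

We answer both questions for bias-free networks that are convex in their input. Training these networks is a nonconvex problem. Even for a sum of ReLUs with orthonormal weights and Gaussian inputs, the squared loss has spurious local minima [2].

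### A. Contributions

Our targets are bias-free, 1-Lipschitz, input-convex ReLU networks that depend on $k$ directions. The training set contains $m_0$ *clean* examples, which are drawn from an unknown isotropic log-concave distribution and labeled exactly. The other examples are arbitrary, except that their labels may only err upward. The learner is not told which examples are clean, and they may be an arbitrarily small fraction of the data. The first three results below hold with high probability.

- **One projection finds the weights (Theorem 1).** Let the target be a sum of $k$ linearly independent ReLUs. Project a sufficiently wide Gaussian initialization of sufficiently large scale onto the relaxed constraints. The result consists of the $k$ true neurons and zeros. It suffices that $m_0=O(d^{(k+3)/2})$ when $k$, the width and the conditioning are fixed.
- **A semidefinite program removes $k$ from the exponent of $d$ (Theorem 2).** With $m_0=d^5(k/\varepsilon)^{O(k)}$, it finds a subspace of dimension $O(k)$ that contains every gradient of the target up to error $\varepsilon$.
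- **Recovery at any depth (Theorem 3).** This subspace yields a predictor of error $O(\varepsilon\sqrt k)$ with no conditioning assumption. Under a gap assumption, linear programs then recover every linear piece exactly.
- **A lower bound (Theorem 4).** Every algorithm needs $2^{\Omega(k)}$ clean examples in this data model.

All of our programs grow linearly with the number of examples. To our knowledge, no learner for this class with cost $\mathrm{poly}(d)\,g(k,\varepsilon)$ was known for all isotropic log-concave distributions, even when every example is clean. For clean Gaussian data and one hidden layer, algorithms polynomial in $k$ exist [3], [4], and we do not improve on them.

### B. Notation

We write $t_+=\max(t,0)$ and $\mathcal I_n=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\Pi_{\mathcal U}$ is the orthogonal projector onto a subspace $\mathcal U$. A distribution is isotropic if it has mean zero and identity covariance. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We measure computation by the number and size of convex programs, which we assume are solved exactly.

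## II. Problem Formulation

The target is a bias-free input-convex network [5] with scalar output:

$$z^1=B^1x,\qquad z^l=A^l(z^{l-1})_++B^lx\quad(2\le l\le L),\qquad f(x)=z^L.\tag{1}$$

The matrices $A^l$ are entrywise nonnegative and the matrices $B^l$ are arbitrary. The rows of all the $B^l$ lie in an unknown subspace $\mathcal V\subset\mathbb R^d$ of dimension $k$, where $1\le k<d$.

By induction on $l$, the function $f$ is convex, piecewise linear and positively homogeneous. Hence

$$f(x)=\max_{v\in\mathcal P}\langle v,x\rangle\tag{2}$$

for a polytope $\mathcal P\subset\mathcal V$, whose vertices are the linear pieces of $f$. We assume that $f$ is 1-Lipschitz, so $\mathcal P$ lies in the unit ball. Only (2) is used for deep targets, so max-linear models are covered as well.

**Definition 1.** *The target has gap $\gamma\in(0,1]$ if every vertex $v$ of $\mathcal P$ has a unit vector $a_v$ with $\langle v-v',a_v\rangle\ge\gamma$ for all other vertices $v'$.*

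Every target has some positive gap.

**Definition 2.** *A shallow target is a function $f(x)=\sum_{r\in\mathcal I_k}\langle v_r,x\rangle_+$ with linearly independent $v_r$. We write $1/\kappa$ for the least singular value of the matrix with rows $v_r$. We set $\hat v_r=v_r/\|v_r\|$ and $\rho=\max_{r\ne s}|\langle\hat v_r,\hat v_s\rangle|$, with $\rho=0$ if $k=1$.*

Positive output weights are absorbed into the $v_r$. Since $v_r\in\mathcal P$, we have $1/\kappa\le\|v_r\|\le1$. Also $\|\hat v_r\pm\hat v_s\|^2\ge2/\kappa^2$, which gives $1-\rho\ge1/\kappa^2$.

The training set $\{(x_j,y_j)\}_{j\in\mathcal I_m}$ is generated in two steps.

1. The $m_0$ clean inputs are drawn independently from an isotropic log-concave distribution $\mu$ and labeled by $y_j=f(x_j)$.
2. An adversary who knows $f$ and the clean examples adds any number of examples with $y_j\ge f(x_j)$, and reorders the set.

To fit a network with $n$ hidden neurons and unit output weights, introduce activations $a_{ij}=\langle w_i,x_j\rangle_+$ and the hard constraints $\sum_i a_{ij}=y_j$. The activation relaxation of [1], for a convex activation, replaces the first equation by $a_{ij}\ge\langle w_i,x_j\rangle_+$. We keep only the weight term of the regularizer of [1] and eliminate the activations. This gives

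$$\begin{aligned}\underset{w_1,\dots,w_n}{\text{minimize}}\quad&\sum_{i\in\mathcal I_n}\|w_i-\check w_i\|^2&&&&\text{(3a)}\\ \text{subject to}\quad&\sum_{i\in\mathcal I_n}\langle w_i,x_j\rangle_+\le y_j,&&j\in\mathcal I_m.&&\text{(3b)}\end{aligned}$$

This convex quadratic program projects the initial point $\check w$ onto the relaxed constraints.

## III. Related Work

Exact convex reformulations of ReLU training enumerate activation patterns, so their size is exponential in the rank of the data [6]. Recovery of planted networks by those programs is studied in [7]. Sampling the patterns gives a logarithmic approximation of the training objective for random data [8].

Relaxing convex equations into inequalities and optimizing toward an anchor is the idea behind PhaseMax [9] and anchored regression [10]. Its application to max-linear models requires an initial point near the target [11]. The closest precedent of Theorem 1 is due to Bartan and Pilanci [12]. They show that a linear program with a random objective recovers a single planted neuron or convolutional filter from Gaussian data. With several distinct neurons, the feasible set also contains their permutations, merges and convex combinations. Theorem 1 shows that a wide random initial point selects a correct network among these.

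Under Gaussian inputs, positive one-hidden-layer networks were shown to be fixed-parameter learnable in [13], and recently to be learnable in polynomial time [3], [4]. Deep bias-free networks with arbitrary signs are fixed-parameter learnable under Gaussian inputs [14]. Results for other distributions assume a known score function [15], symmetric inputs with as many outputs as hidden neurons [16], or a particular residual structure with vector outputs [17]. These works assume independent, identically distributed examples.

Several ingredients of our proofs are borrowed. Adversaries that add valid data come from semirandom models [18], and Cheng and Ge [19] counter them by convex reweighting. Vempala [20] finds the relevant subspace of a convex concept from directions of reduced variance under Gaussian inputs. Sum-of-squares moment certificates are derived from a Poincaré inequality in [21]. Our bound on collisions between neurons is the hypercontractive argument of [22].

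## IV. Globally Exact Relaxations

We first describe the set cut out by the hard constraints, and then analyze (3a)–(3b) at a random initial point. Next we construct a subspace in which to initialize. The last subsection combines these steps.

### A. Convex Relaxation

The basic object is the polyhedron

$$\mathcal Q=\{w\in\mathbb R^d:\langle w,x_j\rangle\le y_j\ \text{ for all } j\in\mathcal I_m\}.\tag{4}$$

It contains $\mathcal P$, because $y_j\ge f(x_j)$. Added examples can only shrink it.

We use three known facts. Recall that marginals of log-concave distributions are log-concave.

- **(F1)** An isotropic log-concave density on $\mathbb R^q$ is at least $C^{-q}$ on the centered ball of radius $1/9$. It is at most $(Cq)^q$ everywhere [23, Theorem 5.14].
- **(F2)** A real log-concave random variable satisfies $(\mathbb E|X|^s)^{1/s}\le Cs\,\mathbb E|X|$ for $s\ge1$ [23].
- **(F3)** A log-concave distribution on $\mathbb R^d$, $d\ge2$, with covariance $\Sigma$ satisfies $\operatorname{Var}g\le C\log d\,\|\Sigma\|\,\mathbb E\|\nabla g\|^2$ for smooth $g$ [24].

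**Definition 3.** *Let $0<\varepsilon\le1/5$. The training set is $\varepsilon$-rich if, for every $a\in\mathcal V$ with $\|a\|\le1$ and every unit vector $u\perp\mathcal V$, some example satisfies*

$$y_j=f(x_j),\qquad\|30\,\Pi_{\mathcal V}x_j-a\|\le\varepsilon,\qquad30\langle u,x_j\rangle\ge1.\tag{5}$$

**Proposition 1.** *If $m_0\ge(C\sqrt k/\varepsilon)^{k+1}(d+\log(1/\delta))$, then with probability at least $1-\delta$ the training set is $\varepsilon$-rich, whatever the adversary adds.*

*Proof.* Fix $a$ and $u$. In $\mathcal V\oplus\mathbb Ru$, consider the product of the ball of radius $\varepsilon/30$ about $a/30$ and the interval $[1/30,2/30]$. This set lies in the ball of radius $1/9$ and has volume at least $(\varepsilon/(15\sqrt k))^k/30$. By (F1), the two conditions on $x_j$ in (5) have probability at least $p=(c\varepsilon/\sqrt k)^k$.

These conditions describe the intersection of a halfspace with a cylinder over a ball in $\mathcal V$. Such sets have VC dimension $O(d)$. By the epsilon-net theorem [25], a sample of size $Cp^{-1}(d\log(1/p)+\log(1/\delta))$ meets all of those with measure at least $p$, with probability at least $1-\delta$. The stated $m_0$ exceeds this size. □

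**Definition 4.** *A vector $z\ne0$ is deep for $v\in\mathcal P$ if $f(z')=\langle v,z'\rangle$ whenever $\|z'-z\|\le5\varepsilon\|z\|$.*

The next proposition says that $\mathcal Q$ is close to $\mathcal P$ everywhere and has the same maximizer in every deep direction.

**Proposition 2.** *Suppose that the training set is $\varepsilon$-rich.*

*(i) Every point of $\mathcal Q$ is within distance $3\varepsilon$ of $\mathcal P$.*

*(ii) If $z$ is deep for $v$, then $v$ is the unique maximizer of $\langle\cdot,z\rangle$ over $\mathcal Q$.*

*Proof.* Use the subscripts $\parallel$ and $\perp$ for components in $\mathcal V$ and $\mathcal V^\perp$. Let $w\in\mathcal Q$, and choose a unit vector $u\perp\mathcal V$ with $w_\perp=\|w_\perp\|u$. For every $a\in\mathcal V$ with $\|a\|\le1$, the example in (5) gives $e\in\mathcal V$ with $\|e\|\le\varepsilon$ and

$$\langle w_\parallel,a+e\rangle+\|w_\perp\|\le30\langle w,x_j\rangle\le f(a+e).\tag{6}$$

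(i) Let $w'$ be the point of $\mathcal P$ nearest to $w_\parallel$, and let $s=\|w_\parallel-w'\|$. Take $a=(w_\parallel-w')/s$, or $a=0$ if $s=0$. Then $f(a)=\langle w',a\rangle$. The left side of (6) is at least $f(a)+s-(1+s)\varepsilon+\|w_\perp\|$, and the right side is at most $f(a)+\varepsilon$. Thus $(1-\varepsilon)s+\|w_\perp\|\le2\varepsilon$, which proves (i).

(ii) Assume $\|z\|=1$ and let $\Delta=w-v$. Choose a unit vector $b\in\mathcal V$ with $\Delta_\parallel=\|\Delta_\parallel\|b$, and take $a=(z_\parallel+3\varepsilon b)/2$. The point $2(a+e)+z_\perp$ is within $5\varepsilon$ of $z$, so $f(a+e)=\langle v,a+e\rangle$. Substituting into (6) and doubling gives

$$\langle\Delta_\parallel,z_\parallel\rangle+\varepsilon\|\Delta_\parallel\|+2\|\Delta_\perp\|\le0.$$

Hence $\langle\Delta,z\rangle\le-\varepsilon\|\Delta_\parallel\|-\|\Delta_\perp\|$, which is negative unless $w=v$. □

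### B. Regularization at a Random Point

The projection (3a)–(3b) behaves like an auction. Each trained neuron bids for each true neuron through its initial weights, and the highest bidder receives the whole true neuron. In a wide network, no bidder wins twice.

**Theorem 1.** *Let $f$ be a shallow target and $0<\delta<1/2$. Let $\mathcal U$ be a subspace of dimension at most $D$ with $\operatorname{dist}(v_r,\mathcal U)\le1/(2\kappa^2)$ for all $r$. Suppose that*

$$n\ge\Big(\frac{4k^2}{\delta}\Big)^{4/(1-\rho)},\qquad\alpha\ge\frac{128k\sqrt{\log n}}{\delta},\tag{7}$$

*and that the training set is $\varepsilon$-rich for some*

$$\varepsilon\le\frac{\delta}{6000\,\kappa k^{3/2}\sqrt D\,\log n}.\tag{8}$$

*Draw $\check w_1,\dots,\check w_n$ independently from $N(0,\alpha^2\Pi_{\mathcal U})$. With probability at least $1-\delta$, the solution of (3a)–(3b) consists of $v_1,\dots,v_k$ and $n-k$ zero vectors, in some order.*

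*In particular, take $\mathcal U=\mathbb R^d$ and assume (7). The conclusion then holds with probability at least $1-2\delta$ over the data and the initial point whenever*

$$m_0\ge\big(C\kappa k^2\sqrt d\,\log n/\delta\big)^{k+1}\big(d+\log(1/\delta)\big).$$

*Proof.* Write $\check w_i=\alpha g_i$. Let $i(r)$ be the index that maximizes the bid $\langle\hat v_r,g_i\rangle$. Set

$$t=\frac{\delta}{32k\sqrt{\log n}},\qquad R=3\sqrt{D\log n}.$$

We first show that the following events hold together with probability at least $1-\delta$.

- **(E1)** The winners $i(1),\dots,i(k)$ are distinct.
- **(E2)** For each $r$, the winning bid exceeds zero and every other bid by at least $t$.
- **(E3)** $\|g_i\|\le R$ for all $i$.

*Event (E1).* We have $\operatorname{dist}(\hat v_r,\mathcal U)^2\le\zeta:=1/(4\kappa^2)\le(1-\rho)/4$. So every bid has standard deviation at least $1/2$. The bids of one neuron for $r\ne s$ have correlation of magnitude at most

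$$\frac{\rho+\zeta}{1-\zeta}\le\rho':=\frac{1+\rho}{2}.$$

Let $X,Y$ be standard Gaussian vectors in $\mathbb R^n$ with a common coordinatewise correlation of magnitude at most $\rho'$. Gaussian hypercontractivity [26] states that

$$\mathbb P(X\in S,\,Y\in S)\le\mathbb P(X\in S)^{2/(1+\rho')}.$$

Apply this to the normalized bids, with $S$ the set where coordinate $i$ is largest, and sum over $i$. We obtain

$$\mathbb P\big(i(r)=i(s)\big)\le n^{1-2/(1+\rho')}\le n^{-(1-\rho)/4}.$$

By (7), event (E1) fails with probability at most $\delta/8$.

*Event (E2).* Let $S_i\subset\mathbb R^n$ be the set where coordinate $i$ is positive and largest. Let $e_i$ be the $i$th coordinate vector and $M=\max_iX_i$. Coordinate $i$ leads zero and all other coordinates by more than $s$ exactly when $X\in S_i+se_i$. Shifting the Gaussian density gives

$$\sum_i\mathbb P(X\in S_i+se_i)=\mathbb E\big[1_{M>0}\,e^{-sM-s^2/2}\big]\ge1-2^{-n}-s\sqrt{2\log(n+1)}-\frac{s^2}{2}.$$

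For $s=2t$, the right side is at least $1-\delta/(4k)$. Since the bids have standard deviation at least $1/2$, event (E2) fails with probability at most $\delta/4$.

*Event (E3).* By Gaussian concentration, $\max_i\|g_i\|\le\sqrt D+\sqrt{2\log(4n/\delta)}\le R$, except with probability $\delta/4$.

*The certificate.* Assume (E1)–(E3). Set $w^*_{i(r)}=v_r$, and set all other $w_i^*$ to zero. This network computes $f$, so it satisfies (3b).

Define the prices $\pi_r=\langle\hat v_r,g_{i(r)}\rangle-t/2$, which lie in $[t/2,R]$. By linear independence, there is $z_0\in\mathcal V$ with $\langle\hat v_r,z_0\rangle=\pi_r$ for all $r$. It satisfies $\|z_0\|\le\kappa\sqrt kR$. For $i\in\mathcal I_n$, put

$$z_i=g_i-w_i^*/\alpha-z_0.$$

Since $\|w_i^*\|/\alpha\le t/4$, event (E2) gives

$$\langle\hat v_r,z_i\rangle\ge t/4\ \text{ if } i=i(r),\qquad\langle\hat v_r,z_i\rangle\le-t/4\ \text{ otherwise}.$$

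All of $z_0,\dots,z_n$ have norm at most $3\kappa\sqrt kR$, and (8) gives $15\varepsilon\kappa\sqrt kR\le t/4$. So no pre-activation of the target changes sign within distance $5\varepsilon\|z_i\|$ of any $z_i$. It follows that $z_i$ is deep for $w_i^*$ when $i\ge1$, and that $z_0$ is deep for $\sum_rv_r=\sum_iw_i^*$.

Let $w$ satisfy (3b). Then each $w_i$ belongs to $\mathcal Q$, and so does $\sum_iw_i$. By Proposition 2(ii),

$$\frac1\alpha\sum_i\langle\check w_i-w_i^*,\,w_i-w_i^*\rangle=\Big\langle z_0,\sum_iw_i-\sum_iw_i^*\Big\rangle+\sum_i\langle z_i,w_i-w_i^*\rangle\le0.$$

This is the optimality condition for a Euclidean projection, so $w^*$ is the unique solution. The last claim follows from Proposition 1. □

At this solution, the slack in constraint $j$ is $y_j-f(x_j)$. The relaxation is therefore lossless on every correctly labeled example, and it identifies every inflated label. The proof uses log-concavity only through richness.

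### C. Semidefinite Initialization

A random vector in $\mathbb R^d$ has a small component in $\mathcal V$, and this is what puts $k$ in the exponent of $d$ above. We now find a subspace $\mathcal U$ of dimension $O(k)$ that nearly contains $\mathcal P$.

The adversary controls the empirical moments of the data, so we search over reweightings. Suppose that the weighted inputs have mean near zero and the weighted labels are small. Then every $\langle v,x\rangle$ with $v\in\mathcal P$ is small on average. A fourth-moment bound turns this into small variance, and a last constraint allows only $O(k)$ directions of small variance.

Let $C_1$ be a sufficiently large absolute constant, and set

$$\tau=\Big(\frac{\varepsilon}{C_1k\log d}\Big)^{20},\qquad\beta=\tau^{1/3}.$$

We seek $\omega\in\mathbb R^m$ and a symmetric $d\times d$ matrix $Z$ such that

$$\begin{aligned}&\omega\ge0,\qquad\Big\|\sum_j\omega_jx_j\Big\|\le\tau,\qquad\sum_j\omega_j(y_j)_+\le\tau,&&\text{(9a)}\\&\tau^{-1/2}\|u\|^4-\sum_j\omega_j\langle u,x_j\rangle^4\ \text{ is a sum of squares in } u,&&\text{(9b)}\\&\sum_j\omega_jx_jx_j^\top\succeq\beta(I-Z),\qquad Z\succeq0,\qquad\operatorname{tr}Z\le24k.&&\text{(9c)}\end{aligned}$$

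This is a semidefinite program with $m$ scalar weights and matrix variables of order at most $d^2$.

**Definition 5.** *For a feasible $\omega$, let $\Sigma_\omega=\sum_j\omega_jx_jx_j^\top$. Let $\mathcal U_\omega$ be the span of the eigenvectors of $\Sigma_\omega$ with eigenvalue below $\beta/2$.*

**Theorem 2.** *Let $0<\varepsilon\le1/5$. Every feasible point of (9a)–(9c) satisfies*

$$\dim\mathcal U_\omega\le48k,\qquad\operatorname{dist}(v,\mathcal U_\omega)\le\varepsilon\ \text{ for all } v\in\mathcal P.\tag{10}$$

*If $m_0\ge\delta^{-1}d^5(k/\varepsilon)^{Ck}$, then with probability at least $1-\delta$ the program is feasible, whatever the adversary adds.*

*Proof.* By (9c), every unit vector $u\in\mathcal U_\omega$ has $u^\top Zu>1/2$. Summing over an orthonormal basis gives $\dim\mathcal U_\omega\le48k$.

Let $v\in\mathcal P$. Since $|s|=2s_+-s$ and $\langle v,x_j\rangle\le y_j$, constraint (9a) gives $\sum_j\omega_j|\langle v,x_j\rangle|\le3\tau$. By Hölder's inequality and (9b),

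$$\frac\beta2\operatorname{dist}(v,\mathcal U_\omega)^2\le v^\top\Sigma_\omega v\le(3\tau)^{2/3}\tau^{-1/6}.$$

So $\operatorname{dist}(v,\mathcal U_\omega)^2\le5\tau^{1/6}\le\varepsilon^2$, which proves (10).

It remains to construct a feasible point supported on the clean examples.

*Step 1: a centered log-concave reweighting.* Let $S=\{x:\|\Pi_{\mathcal V}x\|\le\tau/2\}$, and define

$$J(\theta)=\mathbb E_\mu\big[1_S(x)\,(1+\langle\theta,x\rangle)_+^2\big].$$

This function is convex and differentiable. It is coercive, because the density of $\mu$ is bounded below near the origin. Fix a minimizer $\theta$ and set

$$\psi(x)=1_S(x)\,(1+\langle\theta,x\rangle)_+/J(\theta).$$

The equation $\nabla J(\theta)=0$ gives $\mathbb E_\mu[\psi x]=0$. Hence $\mathbb E_\mu\psi=\mathbb E_\mu[\psi(1+\langle\theta,x\rangle)]=1$. Thus $\nu=\psi\mu$ is a probability distribution with mean zero. It is log-concave, since $\psi$ is.

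Choose a unit vector $u\perp\mathcal V$ with $\theta\in\mathcal V\oplus\mathbb Ru$. In this space, the halfspace $\langle\theta,x\rangle\ge0$ contains at least half the volume of the symmetric set $S\cap\{|\langle u,x\rangle|\le1/30\}$. By (F1), we get $J(\theta)\ge p:=(c\tau/\sqrt k)^k$. Therefore

$$\mathbb E_\mu\psi^2=1/J(\theta)\le1/p.\tag{11}$$

*Step 2: few small eigenvalues.* Let $\Sigma$ be the covariance of $\nu$, and put $q=12k$. Suppose that $\Sigma$ has $q$ eigenvalues at most $2\beta$, with eigenvectors spanning $\mathcal E$. By Markov's inequality, the set $T=\{\|\Pi_{\mathcal E}x\|^2\le4\beta q\}$ has $\nu(T)\ge1/2$. By (F1),

$$\mu(T)\le(Cq)^q(4\sqrt{\beta q})^q\le(Ck^{18}\tau^2)^k.$$

The Cauchy–Schwarz inequality and (11) now give

$$1/4\le\mu(T)/p\le(Ck^{19}\tau)^k.$$

This is false when $C_1$ is large. So the projector $Z_0$ onto the eigenvectors with eigenvalue at most $2\beta$ satisfies

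$$\operatorname{tr}Z_0<12k,\qquad\Sigma\succeq2\beta(I-Z_0).\tag{12}$$

*Step 3: fourth moments.* Let $\ell=\log(1/p)\ge2$, and let $\ell'$ be its conjugate exponent. Interpolating between $\mathbb E_\mu\psi=1$ and (11) gives $(\mathbb E_\mu\psi^{\ell'})^{1/\ell'}\le p^{-1/\ell}=e$. By Hölder's inequality and (F2), every unit vector $u$ has $\mathbb E_\mu[\psi\langle u,x\rangle^2]\le C\ell^2$. Thus $\|\Sigma\|\le C\ell^2$.

Applying (F3) to $x^\top Ax$ gives $\operatorname{Var}_\nu(x^\top Ax)\le C\ell^4\log d\,\|A\|_{\mathrm F}^2$. Equivalently,

$$\mathbb E_\nu\big[(x\otimes x)(x\otimes x)^\top\big]\preceq\operatorname{vec}(\Sigma)\operatorname{vec}(\Sigma)^\top+C\ell^4\log d\cdot I.\tag{13}$$

*Step 4: sampling.* Set $\omega_j=\psi(x_j)/m_0$ on the clean examples and $\omega_j=0$ elsewhere. Let $\Phi(x)=(1,x,x^{\otimes2},x^{\otimes4})$, which has at most $4d^4$ entries.

Under $\nu$, the variable $1+\langle\theta,x\rangle$ is nonnegative and log-concave with mean one. So (F2) gives $\mathbb E_\nu\psi^2\le Cp^{-2}$. For each entry $\phi$ of $\Phi$, (11) and (F2) give $\mathbb E_\nu\phi^4\le Cp^{-1/2}$. By the Cauchy–Schwarz inequality,

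$$\mathbb E_\mu[\psi^2\phi^2]=\mathbb E_\nu[\psi\phi^2]\le Cp^{-2}.$$

By Chebyshev's inequality, with probability at least $1-\delta$,

$$\Big\|\sum_j\omega_j\Phi(x_j)-\mathbb E_\nu\Phi\Big\|\le\tau,\tag{14}$$

provided that $m_0\ge Cd^4/(\delta p^2\tau^2)$. The stated $m_0$ suffices, because $(\log d)^s\le s^sd$ for all $s>0$.

*Step 5: feasibility.* Assume (14). The weighted mean has norm at most $\tau$. The total weight is at most two, and $y_j\le\tau/2$ wherever $\omega_j>0$. This proves (9a).

By (12) and $\tau\le\beta$, we have $\Sigma_\omega\succeq\Sigma-\beta I\succeq\beta(I-2Z_0)$. This proves (9c) with $Z=2Z_0$.

By (13) and (14), the polynomial

$$(u^\top\Sigma u)^2+(C\ell^4\log d+1)\|u\|^4-\sum_j\omega_j\langle u,x_j\rangle^4$$

is a positive semidefinite form in $u\otimes u$, hence a sum of squares. The polynomial $\|\Sigma\|^2\|u\|^4-(u^\top\Sigma u)^2$ is also a sum of squares, being a product of two positive semidefinite quadratic forms. Adding the two proves (9b) with $C\ell^4\log d$ in place of $\tau^{-1/2}$. Finally, $\ell\le2k\log(1/\tau)$, so for large $C_1$,

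$$C\ell^4\log d\le Ck^4(\log d)\,\tau^{-1/4}\le\tau^{-1/2}.\qquad\square$$

### D. Sequential Relaxation

Algorithm 1 combines the semidefinite program with the hard constraints. Its three outputs can be computed independently of one another.

---

**Algorithm 1** Recovery by Convex Relaxation.

**Input:** the training set, $k$ and $\varepsilon$. Step 3 also takes $\gamma$, and step 4 takes $n$ and $\alpha$.

1. Solve (9a)–(9c). Set $\mathcal U=\mathcal U_\omega$, with orthonormal basis $u_1,\dots,u_D$.
2. *Predictor.* Define $\hat f(x)=\max_{w\in\mathcal Q}\langle w,\Pi_{\mathcal U}x\rangle$.
3. *Linear pieces.* Set $t=\gamma/16$, and take a $t$-net of the unit ball of $\mathcal U$ with at most $(1+2/t)^D$ points. For each net point $z$, find a maximizer $w$ of $\langle\cdot,z\rangle$ over $\mathcal Q$. Keep $w$ if it is also a maximizer for all $2D$ objectives $z\pm tu_i$.
4. *Weights.* Draw $\check w_i\sim N(0,\alpha^2\Pi_{\mathcal U})$ for $i\in\mathcal I_n$, and solve (3a)–(3b).

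---

**Theorem 3.** *Let $f$ be a 1-Lipschitz target (1) of any depth. Let $0<\varepsilon\le1/5$ and $0<\delta<1/2$, and suppose that*

$$m_0\ge\delta^{-1}d^5(k/\varepsilon)^{Ck}.$$

*With probability at least $1-\delta$ over the clean examples, the following hold whatever the adversary adds.*

*(a) For every test distribution with $\mathbb E[xx^\top]\preceq I$,*

$$\big(\mathbb E(\hat f(x)-f(x))^2\big)^{1/2}\le28\varepsilon\sqrt k.$$

*(b) If $f$ has gap $\gamma$ and $\varepsilon\le\gamma^2/(5000\sqrt k)$, then the vectors kept in step 3 are exactly the vertices of $\mathcal P$. By (2), they determine $f$ on all of $\mathbb R^d$. This step solves $(2/\gamma)^{O(k)}$ linear programs.*

*(c) Suppose that $f$ is shallow, that (7) holds, and that*

$$\varepsilon\le\min\Big\{\frac1{2\kappa^2},\ \frac{\delta}{42000\,\kappa k^2\log n}\Big\}.$$

*Then step 4 returns the true neurons and $n-k$ zeros, with probability at least $1-\delta$ over the initial point.*

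*Proof.* Apply Proposition 1 and Theorem 2, each with failure probability $\delta/2$. We may then assume that the training set is $\varepsilon$-rich and that (10) holds.

(a) Let $\mathcal E=\mathcal U+\mathcal V$, which has dimension at most $49k$. By Proposition 2(i),

$$0\le\hat f(x)-f(\Pi_{\mathcal U}x)\le3\varepsilon\|\Pi_{\mathcal E}x\|.$$

For $v\in\mathcal P$, the vector $v-\Pi_{\mathcal U}v$ lies in $\mathcal E$ and has norm at most $\varepsilon$. Hence $|f(x)-f(\Pi_{\mathcal U}x)|\le\varepsilon\|\Pi_{\mathcal E}x\|$. The claim follows from $\mathbb E\|\Pi_{\mathcal E}x\|^2\le49k$.

(b) If $\mathcal P$ is a single point, then $\mathcal Q=\mathcal P$ by Proposition 2(ii), and the claim holds. Otherwise, define the margin of $z$ at a vertex $v$ as the minimum of $\langle v-v',z\rangle$ over the other vertices $v'$. Since $\|v-v'\|\le2$, a vector of norm at most two with margin at least $20\varepsilon$ at $v$ is deep for $v$.

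By (10), the vector $b_v=\Pi_{\mathcal U}a_v$ has margin at least $\gamma-2\varepsilon\ge\gamma/2$ at $v$. It has norm at most one.

*Every vertex is kept.* Take a net point $z$ within $t$ of $b_v$. The vectors $z$ and $z\pm tu_i$ have margin at least $\gamma/2-4t=\gamma/4$ at $v$. By Proposition 2(ii), $v$ is the unique maximizer for each of them.

*Only vertices are kept.* Suppose that $w$ is kept at $z$. The objectives for which $w$ is optimal form a convex set. This set contains all $z\pm tu_i$, so it contains the ball of radius $t/\sqrt D$ about $z$ in $\mathcal U$. Let $v$ be a vertex that maximizes $\langle\cdot,z\rangle$ over $\mathcal P$. The vector $z+(t/\sqrt D)b_v$ lies in that ball, and its margin at $v$ is at least

$$\frac{t\gamma}{2\sqrt D}\ge\frac{\gamma^2}{224\sqrt k}\ge20\varepsilon.$$

Its unique maximizer over $\mathcal Q$ is $v$, so $w=v$.

The number of linear programs is at most $(96k+1)(33/\gamma)^{48k}$.

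(c) Since $\sqrt D\le7\sqrt k$, the hypotheses of Theorem 1 hold. □

For constant $\delta$ and $\varepsilon^{-1},\gamma^{-1}\le k^{O(1)}$, the bounds in (a) and (b) are polynomial in $d$ up to $k=O(\log d/\log\log d)$. In case (c), training consists of two convex programs.

## V. Lower Bound

The exponential dependence on $k$ cannot be removed in our data model, even for orthogonal neurons and with unlimited computation.

**Theorem 4.** *Let $k$ be a sufficiently large power of two, let $d>k$, and let $m_0\le e^{ck}$. Let $\mu$ be uniform on $[-\sqrt3,\sqrt3]^d$. There are two instances of the data model, each with a shallow target and $\rho=0$, with the following property. On at least one of them, any given algorithm has $L^2(\mu)$ error at least $0.01\sqrt k$ with probability at least $0.45$.*

*Proof.* Let $O$ act as the normalized symmetric Hadamard matrix on the first $k$ coordinates and as the identity on the rest. It is orthogonal and $O^2=I$. Define

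$$f(x)=k^{-1/2}\sum_{r\in\mathcal I_k}(x_r)_+,\qquad f'(x)=f(Ox),$$

where $x_r$ now denotes a coordinate. Let $\mu'$ be the image of $\mu$ under $O$. Both targets are 1-Lipschitz, and both distributions are isotropic and log-concave.

We have $\mathbb E_\mu f/\sqrt k=\sqrt3/4>0.43$. By the central limit theorem and bounded second moments, $\mathbb E_\mu f'/\sqrt k\to1/\sqrt{2\pi}<0.40$. So for large $k$,

$$\mathbb E_\mu(f-f')\ge0.02\sqrt k.\tag{15}$$

The distribution $\mu$ is the image of a standard Gaussian under a 2-Lipschitz map. Gaussian concentration therefore gives $\mu(f<f')\le e^{-c'k}$ for an absolute constant $c'>0$. By symmetry, $\mu'(f'<f)\le e^{-c'k}$.

Draw a batch $T$ of $m_0$ inputs from $\mu$, labeled by $f$. Draw a batch $T'$ of $m_0$ inputs from $\mu'$, labeled by $f'$. In the first instance, the target is $f$, the clean batch is $T$, and the adversary adds every example of $T'$ with $y\ge f(x)$. In the second instance, the roles are exchanged. Both adversaries sort the training set.

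Take $c=c'/2$. With probability at least $1-2m_0e^{-c'k}\ge0.9$, both training sets equal $T\cup T'$. By (15), no predictor has $L^2(\mu)$ error below $0.01\sqrt k$ for both targets. The two success probabilities thus sum to at most $1.1$. □

The exclusion of biases is also necessary for exact recovery under all isotropic log-concave distributions. The network $(x_1-2)_+$ equals zero on the support of the distribution $\mu$ above.

## VI. Conclusion

For bias-free input-convex ReLU networks, convex relaxation with hard constraints gives global guarantees once the training set contains enough clean isotropic log-concave examples. One projection of a random initial point recovers a shallow target with independent neurons. One semidefinite program, followed by linear programs, approximates a target of any depth and recovers it exactly given its gap. Adding examples with correct or inflated labels does not affect these guarantees.

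Three limitations remain. For deep targets, we recover the function and not the original layer weights. Negative output weights are not covered. Finally, Theorem 4 uses inflated labels, so it leaves open whether polynomial dependence on $k$ is achievable by an efficient algorithm for log-concave data when all labels are exact.
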